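# Limits of Tempering by Convex Interpolation: A Cube-Root Law for the Worst-Case Variance of Lipschitz Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallelly tempered generative adversarial nets train on random convex combinations of data points in order to lower the variance of the critic's gradient. For linear critics the variance is multiplied by $(2+r)/3$, where $r$ is the fraction of samples left uninterpolated. We determine how far this factor can be improved when variance is measured in the worst case over all critics that are 1-Lipschitz in the data. Among boundedly supported targets in $\mathbb R^d$, the smallest ratio of tempered to untempered variance has order $r+d^{-1/3}$. Among targets with at most $K$ well-separated modes, none carrying more than half the mass, it has order
$$r+\min\{d,\ \log K/\log\log K\}^{-1/3}.$$
Both rates follow from one formula, which holds for every law of the interpolation weights and every number $k$ of interpolated points, with constants depending only on $k$. The formula also covers the largest Wasserstein distance between two halves of the target, for which the exponent is $1/4$. The extremal targets are built from random codes. An explicit example, whose large variance is witnessed by a critic with one hidden layer, attains the rate $d^{-1/3}$ up to a logarithmic factor.

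## 1 Introduction

A generative adversarial network (GAN; Goodfellow et al., 2014) fits a generator by playing it against a critic. In the Wasserstein formulation the critic ranges over 1-Lipschitz functions (Arjovsky et al., 2017), a constraint imposed in practice by gradient penalties or spectral normalization (Gulrajani et al., 2017; Miyato et al., 2018). A critic can take very different values on distant modes of the target, and its minibatch gradient is then noisy.

Sohn and Song (2024) proposed to reduce this noise by tempering. Their parallelly tempered GAN (PTGAN) learns the laws of $\alpha X_1+(1-\alpha)X_2$ for all $\alpha$ at once, where $X_1,X_2$ are independent data points, as in mixup (Zhang et al., 2018). The weight $\alpha$ equals 1 with probability $r$ and is otherwise uniform. They quantify the benefit in two cases. For linear critics, the data's contribution to the gradient variance is multiplied by $(2+r)/3$ (their Proposition 5). For a two-component mixture, the distance between the component means is multiplied by $3/4$ (their Proposition 3). For nonlinear critics they compare upper bounds, which leaves the size of the possible gain open.

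The largest variance of a 1-Lipschitz function is the spread constant of Alon et al. (1998). Like the Poincaré and log-Sobolev constants, it is subadditive under convolution (see Courtade, 2020; Courtade and Wang, 2025, for those constants). Subadditivity guarantees some reduction but does not limit it. In the other direction, metric geometry provides Lipschitz functions with large fluctuations on finite sets (Arora et al., 2009; Chang et al., 2024), and Spalding-Jamieson (2026) recently determined the optimal average distortion of maps from finite Euclidean sets to the line. These results concern a single distribution. To our knowledge, the largest possible gap between the spread of a distribution and that of its interpolations has not been determined.

This work determines that gap up to constants. For boundedly supported targets in $\mathbb R^d$ and the worst Lipschitz critic, the factor $(2+r)/3$ can be improved to the order $r+d^{-1/3}$ and no further. For well-separated modes, an improvement by a factor $F$ requires $\exp(cF^3\log F)$ of them. The improvement also requires a rich class of critics: it disappears when critics are normalized by the Frobenius norm of their first layer.

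Section 2 relates gradient variance and mode separation to the spread. Section 3 states the lower bound, the matching construction, and the rates for specific temperature laws. Section 4 discusses their scope. All proofs are in the Supplementary Material (SM).

## 2 Variance Mechanism of Tempered Training

### 2.1 Spread of tempered distributions

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$, and $W_p$ for the Wasserstein distance. A prime on a random vector denotes an independent copy. Throughout, $p\in\{1,2\}$.

**Definition 1.** The *spread* of a law $\mu$ is
$$\sigma_p(\mu)=\sup_{f\ 1\text{-Lipschitz}}\ \inf_{a\in\mathbb R}\|f(X)-a\|_p,\qquad X\sim\mu .$$

In particular, $\sigma_2(\mu)^2$ is the largest variance of a 1-Lipschitz critic.

Fix $k\ge2$. A *temperature* is a probability vector $w=(w_1,\dots,w_k)$. For independent $X_l\sim\mu$, let $\mu_w$ be the law of
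$$Q^w=w_1X_1+\dots+w_kX_k,$$
and let $\beta(w)=1-\max_l w_l$ measure the amount of interpolation. For a law $\Pi$ of temperatures, define the *reduction ratio*
$$R_p(\mu,\Pi)=\frac{\int\sigma_p(\mu_w)^p\,\Pi(dw)}{\sigma_p(\mu)^p}.$$
PTGAN uses $k=2$ and $w=(\alpha,1-\alpha)$ with $\alpha\sim r\delta_1+(1-r)\mathrm{Unif}(0,1)$. We call this law $\Pi_r$.

We consider two assumptions on the target.

- **(A1) Bounded support:** $\mu$ has bounded support in $\mathbb R^d$ and is not a point mass.
- **(A2) Separated modes:** for some $\rho>0$, $\mu$ is supported on at most $K$ compact sets, each of diameter at most $\rho$ and mass at most $1/2$, whose mutual distances are at least $8\rho$.

Assumption (A2) describes severe multimodality. It does not restrict the shape of the modes or the distribution within them. For $2\le K<\infty$, let $\mathcal M(d,K)$ be the class of targets satisfying both assumptions. Let $\mathcal M(d,\infty)$ be the class satisfying (A1) alone. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$.

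### 2.2 Gradient variance and remaining distance

Consider critics $D(q,w)=u^\top A(q,w)$, where $u$ is the last weight vector. The feature map $A$ has any finite width, is 1-Lipschitz in $q$, and depends measurably on $w$. Let $G$ be a generator with bounded output. As in Algorithm 3 of Sohn and Song (2024), a real and a generated sample share each temperature:
$$\hat L=\frac1{n_B}\sum_{i=1}^{n_B}\big\{D(Q_i,w^{(i)})-D(G(Z_i,w^{(i)}),w^{(i)})\big\}.$$
The summands are i.i.d., $w^{(i)}\sim\Pi$, $Q_i\sim\mu_{w^{(i)}}$ given $w^{(i)}$, and $Z_i$ is independent of both.

**Proposition 1.** Assume (A1) and put $V=\int\sigma_2(\mu_w)^2\,\Pi(dw)$.

(a) If the law of $G(Z,w)$ is at most $\kappa\mu_w$ for every $w$, then
$$V\le n_B\sup_A\big\|\mathrm{Cov}(\partial\hat L/\partial u)\big\|_{\rm op}\le2\kappa V.$$
The left inequality holds for every generator. The right one is an equality when $\kappa=1$.

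(b) $2\sigma_1(\mu)=\sup W_1(\nu_1,\nu_2)$, where the supremum is over probability laws with $\mu=(\nu_1+\nu_2)/2$.

The covariance norm in (a) is the quantity in Proposition 2 of Sohn and Song (2024). When the generator matches the target, $R_2$ is exactly the ratio of its worst-case values with and without tempering. A collapsed generator that keeps modes of total mass $\zeta$ and interpolates them has $\kappa=\zeta^{-k}$. For such a generator, the same interpretation holds up to factors depending on $\zeta$ and $k$.

By (b), $R_1$ is the corresponding ratio for the largest distance between a recovered half and a missing half. Here the halves are chosen separately at each temperature.

### 2.3 The linear benchmark

**Proposition 2.** Assume (A1).

(a) For every $w$, $\sigma_2(\mu_w)\le|w|\,\sigma_2(\mu)$ and $\sigma_1(\mu_w)\le2\sigma_1(\mu)$. In particular, $R_2(\mu,\Pi_r)\le(2+r)/3$.

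(b) Restrict Definition 1 to critics $x\mapsto f(Wx)$ with $f$ 1-Lipschitz and $\|W\|_F\le1$. Then the variance ratio under $\Pi_r$ equals $(2+r)/3$ for every $\mu$.

Up to scale, the class in (b) contains the Frobenius-bounded networks in the statistical analysis of Sohn and Song (2024). The next section concerns the full Lipschitz class, which defines the Wasserstein distance that those networks are meant to approximate.

## 3 Limits of Variance Reduction

For $0<b\le1/2$, define
$$m(b)=\min\Big\{d,\ \frac{\log K}{\log(1/b)}\Big\},$$
with $m(b)=d$ when $K=\infty$. The smallest possible reduction ratio will have the order of
$$\Psi_p(d,K,\Pi)=\min\Big\{1,\ \inf_{0<b\le1/2}\Big[\Pi(\beta<b)+\big(b^2m(b)\big)^{-p/2}\Big]\Big\}.$$

### 3.1 Lower bound

The number of modes enters through the following proposition. It says that a distribution with small spread needs many points to be approximated finely.

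**Proposition 3.** Let $Y$ be a nonconstant bounded Euclidean random vector with law $\nu$, and put $S=\mathbf E|Y-Y'|$. Let $\hat Y$ take at most $N$ values. Suppose that, for some $0<\epsilon\le\epsilon_0:=10^{-10}$,
$$|Y-\hat Y|\le\epsilon S\ \text{ a.s.},\qquad\sigma_1(\nu)\le\epsilon S.$$
Then $\sigma_1(\nu)^2\log N\ge cS^2\log(1/\epsilon)$ for a universal $c>0$.

For $Y=\hat Y$, this bounds the average distortion into the line by $O(\sqrt{\log N/\log\log N})$. That is the problem settled by Spalding-Jamieson (2026), and we claim no novelty for this case. We need the range in which the error $\epsilon S$ is much larger than the spread, where replacing $Y$ by $\hat Y$ loses the bound.

The proof uses the majorizing-measure estimate of Fernique (1975) and the concentration of local Gaussian maxima that underlies Arora et al. (2009). It sums local growth over scales, as in Krauthgamer et al. (2005) and Chang et al. (2024).

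**Theorem 1.** For all $d\ge1$, $2\le K\le\infty$, every temperature law $\Pi$, and every $\mu\in\mathcal M(d,K)$,
$$R_p(\mu,\Pi)\ge c\,\Psi_p(d,K,\Pi).$$

To see where the cube root comes from, take $\Pi_0$ and scale the target so that $\mathbf E|X-X'|^2=d$. Write $\sigma=\sigma_2(\mu)$. A linear critic has variance at least a constant at every temperature. For a fraction of order $\sigma/\sqrt d$ of the temperatures, interpolation moves the data too little to reduce the variance below $\sigma^2/4$. The ratio is therefore at least of order $\sigma^{-2}+\sigma/\sqrt d$, whose minimum has order $d^{-1/3}$.

### 3.2 Targets attaining the bound

**Theorem 2.** For all $d\ge1$, $2\le K\le\infty$, every $\Pi$, and every $0<b\le1/2$, there is $\mu\in\mathcal M(d,K)$ such that
$$R_p(\mu,\Pi)\le2\,\Pi(\beta<b)+C\big(b^2m(b)\big)^{-p/2},\qquad p=1,2.$$
Consequently,
$$\inf_{\mu\in\mathcal M(d,K)}R_p(\mu,\Pi)\asymp\Psi_p(d,K,\Pi).$$

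The modes are centered at the points of a random Gaussian code. There are few enough of them to stay separated, but enough that their interpolations are nearly Gaussian once $\beta\ge b$. The latter is a soft-covering phenomenon (Wyner, 1975; Steinberg, 1998). We adapt the relative-entropy argument of Hou and Kramer (2013) to summands drawn from the same code.

**Corollary 1.** Let $16\le K\le\infty$ and $m_*=\min\{d,\log K/\log\log K\}$, with $m_*=d$ when $K=\infty$. The infima over $\mathcal M(d,K)$ have the following orders.

| Temperature law | Variance ratio $R_2$ | Distance ratio $R_1$ |
|---|---|---|
| PTGAN law $\Pi_r$, $0\le r\le1$ | $r+m_*^{-1/3}$ | $r+m_*^{-1/4}$ |
| Uniform on the simplex of $k$ weights | $m_*^{-(k-1)/(k+1)}$ | $m_*^{-(k-1)/(2k)}$ |
| Equal weights | $\min\{d,\log K\}^{-1}$ | $\min\{d,\log K\}^{-1/2}$ |

No temperature law improves on the order in the last row.

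**Remark 1.** Under (A2), a reduction of the worst-case variance by a large factor $F$ under $\Pi_r$ requires
$$r\le C/F,\qquad d\ge cF^3,\qquad\log K\ge cF^3\log F.$$
With other constants, these conditions suffice for some target to achieve it. Among targets with a fixed number of separated modes, the gain is bounded in every dimension, however far apart the modes are.

### 3.3 An explicit example

The critic that detects the modes of a random code may be very large. At the cost of a logarithm, a network with $d$ sine units suffices. The following target has Gaussian tails, and Definition 1 applies to it unchanged.

**Proposition 4.** Let $d\ge3$ and $\omega=(d\sqrt{\log d})^{1/3}$. Let $\nu_\pm$ have densities $\phi(x)(1\pm\sin\omega x)$, where $\phi$ is the standard normal density, and put $\mu=(\nu_+^{\otimes d}+\nu_-^{\otimes d})/2$. The critic $f(x)=(\omega\sqrt d)^{-1}\sum_j\sin\omega x_j$ is 1-Lipschitz, and
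$$\mathrm{Var}_\mu f\ge\frac16\Big(\frac d{\log d}\Big)^{1/3},\qquad\int_0^1\sigma_2(\mu_{(\alpha,1-\alpha)})^2\,d\alpha\le103.$$

## 4 Discussion

Our results concern the worst critic, and the constants are not optimized. They do not describe the critics that training selects. This matters when $r$ is large, because $R_2(\mu,\Pi_r)\ge r$ by definition. For $r\ge0.9$, as in the image experiments of Sohn and Song (2024), interpolation lowers the worst-case variance by at most ten percent. A larger observed reduction reflects the networks reached under their objective and coherency penalty.

A large reduction can also hide mode collapse. In the random-code target, let $\nu$ be $\mu$ conditioned on modes of total mass in $[1/4,3/4]$. Then $W_1(\nu,\mu)\ge cb\sqrt{m(b)}$. On the other hand, $\nu_w\le4^k\mu_w$ gives $W_1(\nu_w,\mu_w)\le4^k\sigma_1(\mu_w)$, whose integral over $\{\beta\ge b\}$ is bounded by (8) below. This gives a reason to keep some temperatures near the uninterpolated data.

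We have not determined the dependence of the constants on $k$, or the sharp dependence on $K$ for overlapping components.

---

# Supplementary Material (SM)

## A Proof

### A.1 Basic lemmas

**Lemma 1.** Let $\nu,\tilde\nu$ be laws on $\mathbb R^n$ with finite second moments, and let $Y\sim\nu$.

(a) $|\sigma_p(\nu)-\sigma_p(\tilde\nu)|\le W_p(\nu,\tilde\nu)$.

(b) $\sigma_p(\nu)\le\sup_f\|f(Y)-f(Y')\|_p\le2\sigma_p(\nu)$, with the supremum over 1-Lipschitz $f$.

(c) $\big\|\,|Y-Y'|-\mathbf E|Y-Y'|\,\big\|_p\le4\sigma_p(\nu)$.

(d) $\sigma_p(\nu)\ge\|Y-Y'\|_p/\sqrt{2\pi n}$.

(e) $\sigma_1(\nu)\le\sigma_2(\nu)\le\sqrt v\,\big(1+\sqrt{2\,\mathrm{KL}(\nu\|\gamma_v)}\big)$, where $\gamma_v=\mathcal N(0,vI)$.

*Proof.* Part (a) is the triangle inequality under an optimal coupling. In (b), take $a=\mathbf Ef(Y)$ and use Jensen's inequality for the left side. The right side is the triangle inequality.

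For (c), Jensen's inequality bounds the left side by $\|\,|Y-Y'|-|Y''-Y'''|\,\|_p$. Replace one variable at a time and apply (b) conditionally.

For (d), let $\theta$ be uniform on the sphere and $g$ standard Gaussian. The identity $\mathbf E|g|\,\mathbf E|\langle\theta,z\rangle|=\sqrt{2/\pi}\,|z|$ gives $\|\langle\theta,z\rangle\|_p\ge\sqrt{2/(\pi n)}\,|z|$. Take $z=Y-Y'$ and apply (b) to linear functions.

For (e), the Gaussian Poincaré inequality gives $\sigma_2(\gamma_v)\le\sqrt v$. Combine (a) with Talagrand's (1996) inequality $W_2(\nu,\gamma_v)^2\le2v\,\mathrm{KL}(\nu\|\gamma_v)$. ∎

**Lemma 2.** Under (A2), $\sigma_p(\mu)\ge2\rho$.

*Proof.* Collect modes until their union $E$ first has mass at least $1/4$. Its mass is then at most $3/4$. The function $f=\min\{8\rho,\mathrm{dist}(\cdot,E)\}$ equals $0$ on $E$ and $8\rho$ on the other modes. Hence $\mathbf E|f(X)-a|\ge(|a|+|8\rho-a|)/4\ge2\rho$ for every $a$. ∎

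### A.2 Proposition 1

(a) The matrix $n_B\mathrm{Cov}(\partial\hat L/\partial u)$ is the covariance of $A(Q^w,w)-A(G(Z,w),w)$. Its largest possible operator norm is therefore the supremum of
$$\mathrm{Var}\big[f_w(Q^w)-f_w(G(Z,w))\big]$$
over measurable families of 1-Lipschitz functions $f_w$.

Put $V_f=\int\mathrm{Var}_{\mu_w}(f_w)\,\Pi(dw)$. By conditional independence, the displayed variance is at least $V_f$. Given $w$, the joint law of the two samples is at most $\kappa\,\mu_w\otimes\mu_w$, so the second moment is at most $2\kappa V_f$. If $\kappa=1$, the variance equals $2V_f$.

It remains to see that $\sup_fV_f=V$. By (A1), the map $w\mapsto\mathrm{Var}_{\mu_w}(f)$ is continuous, uniformly over 1-Lipschitz $f$. It thus suffices to partition the simplex into finitely many small cells and choose a nearly optimal $f$ on each.

(b) The decompositions are $\nu_1=(1+h)\mu$ and $\nu_2=(1-h)\mu$, with $|h|\le1$ and $\int h\,d\mu=0$. By Kantorovich duality, $W_1(\nu_1,\nu_2)=2\sup_f\int fh\,d\mu$. For fixed $f$, we have $\int fh\,d\mu\le\int|f-a|\,d\mu$ for every $a$. Equality holds when $a$ is a median and $h=\mathrm{sign}(f-a)$, with a constant value on $\{f=a\}$ chosen to give mean zero. ∎

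### A.3 Proposition 2

(a) As a function of $X_l$, the variable $f(Q^w)$ is $w_l$-Lipschitz. The Efron–Stein inequality gives $\mathrm{Var}f(Q^w)\le|w|^2\sigma_2(\mu)^2$. Replacing the $X_l$ one at a time and using Lemma 1(b) gives $\sigma_1(\mu_w)\le\sum_l2w_l\sigma_1(\mu)$. Finally, $\int|w|^2\,d\Pi_r=r+2(1-r)/3$.

(b) If $Y$ has covariance $\Sigma$, then
$$\mathrm{Var}f(WY)\le\tfrac12\mathbf E|W(Y-Y')|^2=\mathrm{tr}(W\Sigma W^\top)\le\|\Sigma\|_{\rm op}.$$
Projection on a top eigenvector gives equality. Now use $\mathrm{Cov}(Q^w)=|w|^2\mathrm{Cov}(X)$. ∎

### A.4 Proposition 3

Scale so that $S=1$. Put $\sigma=\sigma_1(\nu)>0$ and $\lambda=1/(100\sigma)$. Let $\eta$ be the law of $\hat Y$, with finite support $\mathcal T$. Balls $B(x,t)$ are closed, and $g$ is a standard Gaussian vector independent of everything else. Points $x$ below range over the $\epsilon$-neighborhood of $\mathcal T$.

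Fix a scale $t\in[400\epsilon,1/100]$, so that $\lambda t\ge4$ and $\epsilon\le t/4$. For $y\in\mathcal T$, define
$$\ell_j(y)=\log\frac{\eta(B(y,4t))}{\eta(B(y,2^{1-j}t))},\qquad\psi(y)=24t\sum_{j\ge1}2^{-j}\sqrt{\ell_j(y)}.$$
We show that $\mathbf E\psi(\hat Y)$ is large at every such scale, and then sum over scales.

**Step 1: local Gaussian increments.** We claim that there is $\Gamma(x,g)\ge0$, with $\mathbf E_g\Gamma(x,g)\le12t$, such that
$$|\langle g,y-x\rangle|\le\psi(y)+\Gamma(x,g)\qquad\text{for all }y\in\mathcal T\cap B(x,t).\tag{1}$$

Let $B_0=B(x,2t)$. Put $\xi(z,z')=\langle g,z-z'\rangle/|z-z'|$, with $\xi(z,z)=0$, and
$$\Xi=\eta(B_0)^{-2}\iint_{B_0\times B_0}e^{\xi^2/4}\,d\eta\,d\eta.$$
Then $\Xi\ge1$ and $\mathbf E_g\Xi\le\sqrt2$.

Given $y$, let $B_j=B(y,2^{1-j}t)$ for $j\ge1$, so that $B(y,4t)\supset B_0\supset B_1\supset\cdots$. Let $z_j$ be the barycenter of $\eta$ on $B_j$. For large $j$, $z_j=y$.

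On $B_j\times B_{j-1}$ we have $|z-z'|\le2^{3-j}t$, and the $\eta\otimes\eta$-average of $e^{\xi^2/4}$ is at most $\Xi e^{2\ell_j(y)}$. Jensen's inequality gives
$$|\langle g,z_j-z_{j-1}\rangle|\le2^{4-j}t\sqrt{\log\Xi+2\ell_j(y)}.$$
Summing over $j$ proves (1) with $\Gamma=16t\sqrt{\log\Xi}+|\langle g,z_0-x\rangle|$, which does not depend on $y$. Its mean is at most $16t(\log\sqrt2)^{1/2}+2t\le12t$.

**Step 2: a penalized maximum.** Define
$$M(x,g)=\max_{y\in\mathcal T\cap B(x,t)}\big\{\langle g,y\rangle-\psi(y)-\lambda|y-x|\big\}.$$
Call $x$ *good for $g$* if some maximizer lies within $t/2$ of $x$. Let $q$ be the probability that $Y$ is not good for $g$.

On that event, compare a maximizer with the feasible point $\hat Y$, and apply (1) to both. This gives
$$\Gamma(Y,g)-\lambda t/2\ge-\Gamma(Y,g)-2\psi(\hat Y)-\lambda\epsilon,$$
and hence $\Gamma(Y,g)+\psi(\hat Y)\ge\lambda t/8$. By Markov's inequality,
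$$q\le\frac{8\,(12t+\mathbf E\psi(\hat Y))}{\lambda t}.\tag{2}$$

**Step 3: small spread forces $q$ to be large.** Put
$$O(x,g)=\tfrac12\{M(x,g)-M(x,-g)\},\qquad h_g(x)=e^{\mathrm iO(x,g)}.$$
As a function of $g$, $M(x,g)-\langle g,x\rangle$ is a maximum of affine functions with slopes of norm at most $t$. Thus $O(x,g)-\langle g,x\rangle$ is odd and $t$-Lipschitz in $g$. The Gaussian Poincaré inequality gives $\mathbf E_g|O(x,g)-\langle g,x\rangle|\le t$.

Using $|e^{\mathrm is}-1|\ge1-\cos s$, and then Lemma 1(c) with the 1-Lipschitz function $s\mapsto1-e^{-s^2/2}$, we obtain
$$\mathbf E|h_g(Y)-h_g(Y')|\ge\mathbf E\big[1-e^{-|Y-Y'|^2/2}\big]-2t\ge1-e^{-1/2}-4\sigma-2t\ge0.33.\tag{3}$$

Let $E_g$ be the set of points good for both $g$ and $-g$. If $x,x'\in E_g$ and $|x-x'|\le t/2$, each point has a maximizer that is feasible for the other. Therefore $|M(x,\pm g)-M(x',\pm g)|\le\lambda|x-x'|$. If $|x-x'|>t/2$, then $|h_g(x)-h_g(x')|\le2\le\lambda|x-x'|$. So $h_g$ is $\lambda$-Lipschitz on $E_g$.

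Extend its real and imaginary parts to $\lambda$-Lipschitz functions on the whole space and apply Lemma 1(b). The probability that $Y$ or $Y'$ lies outside $E_g$ is at most $4q$, so
$$\mathbf E|h_g(Y)-h_g(Y')|\le4\lambda\sigma+8q=0.04+8q.$$
Together with (3), this gives $q\ge1/32$. Since $\lambda\ge10^8$, inequality (2) yields
$$\mathbf E\psi(\hat Y)\ge(\lambda/256-12)\,t\ge\lambda t/512.\tag{4}$$

**Step 4: summing over scales.** The function $H(s)=-\mathbf E\log\eta(B(\hat Y,s))$ is nonincreasing. It lies between $0$ and the entropy of $\hat Y$, which is at most $\log N$. By (4) and Jensen's inequality,
$$\frac c{\sigma^2}\le\sum_{j\ge1}2^{-j}\big\{H(2^{1-j}t)-H(4t)\big\}.$$
Sum over the powers of two in $[400\epsilon,1/100]$. There are at least $\frac12\log_2(1/\epsilon)$ of them. For each $j$, the differences telescope to at most $(j+1)\log N$. Since $\sum_{j\ge1}2^{-j}(j+1)=3$, the proposition follows. ∎

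### A.5 Theorem 1

Put $\sigma=\sigma_p(\mu)$, $T=\|X-X'\|_p$, and $b=\sigma/(2T)$. By Lemma 1(b), $0<b\le1/2$.

**Temperatures with little interpolation.** Relabel so that $w_1$ is the largest weight. Since $Q^w-X_1=\sum_{l\ge2}w_l(X_l-X_1)$, we have $W_p(\mu_w,\mu)\le\beta(w)T$. If $\beta(w)<b$, Lemma 1(a) gives $\sigma_p(\mu_w)\ge\sigma/2$. Thus
$$R_p(\mu,\Pi)\ge2^{-p}\,\Pi(\beta<b).\tag{5}$$

**All temperatures.** Fix $w$, and write $Q=Q^w$ and $s=\sigma_p(\mu_w)$. We prove
$$s\ge c\min\big\{\sigma,\ T/\sqrt{m(b)}\big\}.\tag{6}$$
Because $T=\sigma/(2b)$, this gives $R_p\ge c\min\{1,(b^2m(b))^{-p/2}\}$. Together with (5), it proves the theorem.

Conditioning on $X_1-X_1'$ shows that $\|Q-Q'\|_p\ge w_1T\ge T/k$. Lemma 1(d) then gives $s\ge cT/\sqrt d$. This proves (6) when $K=\infty$.

Now let $K<\infty$. We may assume $s<\sigma/(8k)$, and it suffices to show
$$s^2\ge cT^2\log(1/b)/\log K.\tag{7}$$
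By Lemma 1(c) and $\sigma\le T$,
$$S:=\mathbf E|Q-Q'|\ge T/k-4s\ge T/(2k).$$
Let $\hat X_l$ be the mean of the mode containing $X_l$, and put $\hat Q=\sum_lw_l\hat X_l$. This vector takes at most $K^k$ values, and $|Q-\hat Q|\le\rho$. By Lemma 2,
$$\max\{\rho,s\}\le\sigma/2=bT\le2kbS.$$

*Case 1: $b\le\epsilon_0/(4k^2)$.* Apply Proposition 3 with $\epsilon=2kb\le\min\{\epsilon_0,\sqrt b\}$ and $N=K^k$. Since $\sigma_1(\mu_w)\le s$, this gives (7).

*Case 2: $b>\epsilon_0/(4k^2)$.* Here $\log(1/b)\le C$. The vectors $X_l-\hat X_l$ are independent and centered, with second moments at most $\rho^2/2$. Hence $\mathbf E|Q-\hat Q|\le|w|\rho/\sqrt2$.

Distinct mode means are at least $6\rho$ apart, and two samples lie in different modes with probability at least $1/2$. Thus $\mathbf E|\hat X_l-\hat X_l'|\ge3\rho$.

For independent signs $\varepsilon_l$ and Euclidean vectors $v_l$, one has $\mathbf E|\sum\varepsilon_lv_l|\ge(\sum|v_l|^2/2)^{1/2}$ (Latała and Oleszkiewicz, 1994). Apply this to the symmetric vectors $w_l(\hat X_l-\hat X_l')$ and use Jensen's inequality:
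$$\hat S:=\mathbf E|\hat Q-\hat Q'|\ge3|w|\rho/\sqrt2\ge3\,\mathbf E|Q-\hat Q|.$$
In particular, $S\le5\hat S/3$.

By Johnson and Lindenstrauss (1984), the support of $\hat Q$ has a map $F$ into $\mathbb R^n$, with $n\le C\log K$, that multiplies each distance by a factor in $[0.9,1]$. Kirszbraun's theorem extends $F$ to a 1-Lipschitz map on $\mathbb R^d$. Then
$$\mathbf E|F(Q)-F(Q')|\ge0.9\,\hat S-2\hat S/3\ge S/8.$$
The spread of $F(Q)$ is at most that of $Q$. Lemma 1(d), applied in $\mathbb R^n$, gives $s\ge cS/\sqrt{\log K}$, which proves (7). ∎

### A.6 Theorem 2

Set
$$\Lambda=120k2^k,\qquad C_1=1+\log_2(2\Lambda),\qquad n=\lfloor m(b)/C_1\rfloor.$$
If $n<3$, then $(b^2m(b))^{-p/2}\ge c$. In that case the uniform law on two points suffices, because $R_p\le2$ by Proposition 2(a).

Assume $n\ge3$, and put
$$N=\lceil(\Lambda/b)^n\rceil,\qquad\tau=b/(120\Lambda).$$
Then $n\le d$ and $\log N\le n\log(2\Lambda/b)\le nC_1\log(1/b)\le\log K$. We work in $\mathbb R^n$, since an isometric inclusion in $\mathbb R^d$ preserves the spread.

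Draw independent standard Gaussian centers $c_1,\dots,c_N$, and let
$$\tilde\mu=\frac1N\sum_{i=1}^N\mathcal N(c_i,\tau^2I).$$

**Lemma 3.** If $\beta(w)\ge b$ and $v=v(w)=|w|^2(1+\tau^2)$, then $\mathbf E\,\mathrm{KL}(\tilde\mu_w\|\gamma_v)\le4k$.

*Proof.* Order the weights decreasingly, so that $w_1\ge w_2\ge b/k$. Write $\phi_s$ for the density of $\gamma_s$. The density of $\tilde\mu_w$ is
$$q(y)=N^{-k}\sum_{j_1,\dots,j_k}\phi_{\tau^2|w|^2}\Big(y-\sum_lw_lc_{j_l}\Big).$$
Let $Y=\sum_lw_lc_{I_l}+\tau|w|Z$, with independent uniform indices $I_l$ and an independent standard Gaussian $Z$. The expected divergence equals $\mathbf E\log\{q(Y)/\phi_v(Y)\}$.

Condition on the $\sigma$-field $\mathcal F$ generated by $Z$, the indices $I_l$, and the centers $c_{I_l}$. Call an index *fresh* if it is not among the $I_l$. The tuples $(j_1,\dots,j_k)$ fall into three classes.

1. All entries are fresh and distinct. Each such term has conditional mean $\phi_v(Y)$.
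2. The tuple is not in the first class, but $j_1$ or $j_2$ is fresh. These tuples form a fraction at most $2k^2/N$. The fresh center has total coefficient at least $w_2$, so integrating over it bounds the term by $(2\pi w_2^2)^{-n/2}$.
3. Neither $j_1$ nor $j_2$ is fresh. These tuples form a fraction at most $k^2/N^2$, and each term is at most $(2\pi\tau^2|w|^2)^{-n/2}$.

Since $v\le2|w|^2\le2$, it follows that $\mathbf E[q(Y)\mid\mathcal F]/\phi_v(Y)\le1+\zeta e^{|Y|^2/(2v)}$, where
$$\zeta=\frac{2k^2}N\Big(\frac{\sqrt2k}b\Big)^n+\frac{k^2}{N^2}\Big(\frac{\sqrt2}\tau\Big)^n\le2k^2\Big(\frac{\sqrt2k}\Lambda\Big)^n+k^2\Big(\frac{120\sqrt2\,b}\Lambda\Big)^n\le3k^22^{-kn}.$$
Given the indices alone, $Y$ is centered Gaussian with covariance at most $(1+\tau^2)I\preceq kvI$. Hence $\mathbf Ee^{|Y|^2/(4kv)}\le2^{n/2}$.

Conditional Jensen's inequality and $\log(1+x)\le2kx^{1/(2k)}$ now give
$$\mathbf E\,\mathrm{KL}(\tilde\mu_w\|\gamma_v)\le2k\,\zeta^{1/(2k)}2^{n/2}\le2k(3k^2)^{1/(2k)}\le4k.\qquad∎$$

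**Choice of centers.** Call a center *crowded* if another lies within $36\tau\sqrt n$ of it. A ball of radius $a\sqrt n$ has volume at most $(2\pi e)^{n/2}a^n$, and the Gaussian density is at most $(2\pi)^{-n/2}$. A given center is therefore crowded with probability at most $(N-1)(60\tau)^n\le2^{-n}$.

Let $\theta$ be the fraction of crowded centers. By Markov's inequality, each of the following fails with probability at most $1/4$:
$$\int_{\beta\ge b}\mathrm{KL}(\tilde\mu_w\|\gamma_{v(w)})\,\Pi(dw)\le16k,\qquad\theta\le4\cdot2^{-n},\qquad\frac1N\sum_i|c_i|^4\le12n^2.$$
Fix centers satisfying all three. Note that $\theta\le1/2$.

**The target.** Let $\mu$ be the law of $c_J+\tau\bar Z$. Here $J$ is uniform on the uncrowded indices, and $\bar Z=Z\mathbf 1\{|Z|\le2\sqrt n\}$ for an independent standard Gaussian $Z$.

There are at least $N/2\ge2$ modes, all of equal mass. They lie in balls of diameter $\rho=4\tau\sqrt n$ at mutual distance at least $8\rho$. Hence $\mu\in\mathcal M(d,K)$, and Lemma 2 gives
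$$\sigma_p(\mu)\ge8\tau\sqrt n\ge cb\sqrt{m(b)}.$$

Couple $J$ with a uniform index $I$ by setting $J=I$ when $c_I$ is uncrowded and resampling otherwise. We have $\mathbf E|c_J|^4\le24n^2$ and $P(|Z|>2\sqrt n)\le e^{-n/2}$. The Cauchy–Schwarz inequality gives
$$W_2(\mu,\tilde\mu)\le\|c_I-c_J\|_4\,\theta^{1/4}+\|Z\|_4\,e^{-n/8}\le C.$$
Using this coupling in each summand shows $W_2(\mu_w,\tilde\mu_w)\le C$ for every $w$. By Lemma 1(a) and (e),
$$\int_{\beta\ge b}\sigma_p(\mu_w)^p\,\Pi(dw)\le C.\tag{8}$$
On $\{\beta<b\}$, Proposition 2(a) gives $\sigma_p(\mu_w)^p\le2\sigma_p(\mu)^p$. Dividing by $\sigma_p(\mu)^p$ proves the first assertion. The second follows by optimizing over $b$, using $R_p\le2$, and applying Theorem 1. ∎

### A.7 Corollary 1

For $b\le1/2$, we have $\Pi_r(\beta<b)=r+2(1-r)b\asymp r+b$. The uniform law on the simplex has $\Pi(\beta<b)=kb^{k-1}$. For the first two rows, it therefore suffices to show
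$$\inf_{0<b\le1/2}\big[b^a+(b^2m(b))^{-p/2}\big]\asymp m_*^{-ap/(2a+2p)},\qquad a=k-1.$$

Put $b_*=\frac12m_*^{-p/(2a+2p)}$. We claim $m(b_*)\asymp m_*$, which is immediate for $K=\infty$. For finite $K$, the bound $\log(1/b_*)\asymp\log(2m_*)\le C\log\log K$ gives $m(b_*)\ge cm_*$. If $m_*=d$, then $m(b_*)\le m_*$. Otherwise $\log(2m_*)\asymp\log\log K$, and again $m(b_*)\le Cm_*$.

Both terms in the brackets thus have the claimed order at $b_*$. The first increases in $b$ and the second decreases, so the infimum has that order.

For the last row, $b^2m(b)\le m(1/2)/4\asymp\min\{d,\log K\}$ gives the lower bound for every $\Pi$. Equal weights have $\beta\ge1/2$, so the choice $b=1/2$ attains it. ∎

### A.8 Proposition 4

Put $\delta=(\log d/d)^{1/3}<1$. Then $\omega\ge1$, $\omega^2/d=\delta$, and $\omega\delta=\sqrt{\log d}$.

The gradient of $f$ has norm at most 1. Its means under the two components are $\pm\sqrt d\,(1-e^{-2\omega^2})/(2\omega)$. Hence $\mathrm{Var}_\mu f\ge1/(6\delta)$.

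**A bound at every temperature.** Let $F_\pm$ and $\Phi$ be the distribution functions of $\nu_\pm$ and $\gamma_1$. Integration by parts on the tail beyond $|x|$ gives $|F_\pm(x)-\Phi(x)|\le2\phi(x)/\omega$. In one dimension, the inequality of Peyre (2018) reads
$$W_2(\nu_\pm,\gamma_1)^2\le4\int(F_\pm-\Phi)^2/\phi,$$
and the right side is at most $16/\omega^2$. Coupling coordinatewise gives $W_2(\mu,\gamma_1)\le4/\sqrt\delta$ in $\mathbb R^d$. By Lemma 1(a) and the proof of Proposition 2(a),
$$\sigma_2(\mu_w)^2\le\sigma_2(\mu)^2\le(1+4/\sqrt\delta)^2\le25/\delta.$$

**A bound at most temperatures.** Suppose $\min\{\alpha,1-\alpha,|2\alpha-1|\}\ge\delta$. This excludes a set of length at most $3\delta$. Let $(a_1,a_2)=w/|w|$.

Take independent scalars $U_1\sim\nu_{s_1}$ and $U_2\sim\nu_{s_2}$, with signs $s_1,s_2$. By rotation invariance of the Gaussian, $a_1U_1+a_2U_2$ has density $h\phi$, where
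$$h(y)=\mathbf E\Big[\big(1+s_1\sin\omega(a_1y+a_2Z)\big)\big(1+s_2\sin\omega(a_2y-a_1Z)\big)\Big]$$
and $Z$ is standard normal. Expanding the product gives 1 plus trigonometric terms of total amplitude 3. Their frequencies in $Z$ are $\omega a_1$, $\omega a_2$, and $\omega|a_1\pm a_2|$, all at least $\omega\delta$. Therefore
$$|h-1|\le3e^{-\omega^2\delta^2/2}=3/\sqrt d,\qquad\mathrm{KL}(h\phi\,\|\,\phi)\le\int(h-1)^2\phi\le9/d.$$
Additivity over coordinates and convexity over the four sign pairs give $\mathrm{KL}(\mu_w\|\gamma_{|w|^2})\le9$. By Lemma 1(e), $\sigma_2(\mu_w)^2\le(1+\sqrt{18})^2\le28$.

The integral over $\alpha$ is thus at most $3\delta\cdot25/\delta+28=103$. ∎
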